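\documentclass{article}
\usepackage{booktabs,amsthm,amsmath,amssymb}

\newcommand{\hc}{\hat{C}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\ax}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\sys}{\mathrm{QCB}}
\newcommand{\kd}{\mathit{KD45}}
\newcommand{\qs}{\mathrm{QS4}}
\newcommand{\nat}{\mathbb{N}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\title{Common Belief, Quantified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order common belief is known not to be axiomatisable. But the proof
talks about individual beliefs, and {\AA}gotnes has recently listed the
propositional laws of common belief among $n\geq 2$ KD45 agents without
mentioning any. What happens to his list when we add quantifiers? We answer
this for the first-order language, without equality or function symbols, whose
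only modality is common belief. On expanding domains the list stays complete,
once one axiom is given a quantified form. On constant domains we give an
explicit complete axiomatisation, and show that no finite set of schemas
suffices. For a countably infinite group both logics are finitely
axiomatisable, whereas the laws shared by all finite groups form a
$\Pi^0_2$-complete set. Finally, in a fixed finite group, individual belief
operators can be put back for \emph{all agents but one}, and the valid
formulas remain recursively enumerable.
\end{abstract}

\section{Introduction}

Common belief is interpreted by a transitive closure, and is usually
axiomatised by an induction principle that ties it to the beliefs of the
individual agents \cite{fhmv}. {\AA}gotnes \cite{agotnes} showed that no
induction is left if common belief $C$ is the only modality. For $n\geq2$ KD45
agents the logic is KD4 together with the shift-reflexivity axiom \ax{Cc},
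$C(C\phi\to\phi)$, and an axiom \ax{Cn} that counts the agents.

Beliefs are often about things, however, and a group can commonly believe that
there is a culprit without there being anyone it commonly believes to be the
culprit. The size of the group matters here as well. Writing $\hc$ for
$\neg C\neg$, consider
\[
\big(\hc q_1\wedge\hc q_2\wedge C\neg(\hc q_1\wedge\hc q_2)\wedge
C\exists x\,CPx\big)\to\exists x\,C(\hc q_1\to Px).
\]
With two agents, the first three conjuncts force all paths to $q_1$ to begin
with a step of the same agent. That agent supplies the witness for the
conclusion, provided that the domain of individuals is the same in all states.
The formula fails with three agents, and it fails if domains can grow.

So what is the first-order logic of common belief itself? Can it be
axiomatised at all? In this paper we show that this depends on both the
domains and the group, as follows. Agents are KD45 throughout, and the
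language has no equality or function symbols.

\begin{center}
\begin{tabular}{lll}\toprule
Group & Expanding domains & Constant domains\\\midrule
$n$ agents, $2\leq n<\omega$ & finitely axiomatisable &
  axiomatisable, not finitely\\
countably infinite & finitely axiomatisable & finitely axiomatisable\\
finite, of any size & $\Pi^0_2$-complete & $\Pi^0_2$-complete\\\bottomrule
\end{tabular}
\end{center}

The four axiomatisations are explicit and strongly complete. In the top right
corner the obstacle is quantifying in: a complete set of axioms must apply $C$
to formulas with arbitrarily many free variables. The last two rows, which
give the same propositional logic \cite[Section 6]{agotnes}, come apart.

Earlier work on quantified common knowledge and belief has an operator for
every agent. Wolter \cite{wolter} proved that these logics are not recursively
enumerable, even in rather weak fragments. Sturm, Wolter and Zakharyaschev
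\cite{swz} recovered finite axiomatisations for the \emph{monodic} fragments,
where modalities apply only to formulas with at most one free variable. We
place no restriction on quantifying in, and restrict the operators instead.
Very little has to be given up: for a fixed finite group, omitting the
operator of a single agent already makes the logic recursively enumerable. It
is also known that adding quantifiers and the Barcan formula to a well-behaved
propositional logic can give an incomplete system \cite{cresswell}. That
happens to the axioms of \cite{agotnes} with respect to their intended models,
and we show that no finite repair is possible.

Section \ref{sec:lang} gives the semantics, and Section \ref{sec:ax} the
axioms and their soundness. Completeness is proved in Section \ref{sec:compl},
and the failure of finite axiomatisability in Section \ref{sec:nfa}. Section
\ref{sec:fin} treats finite groups of unspecified size, Section \ref{sec:ind}
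restores individual belief, and Section \ref{sec:concl} concludes. The
standard facts we use are stated in the appendix.

\section{Language and Semantics}\label{sec:lang}

The set of agents is $N=\{1,\ldots,n\}$ with $n\geq2$, or $N=\{1,2,\ldots\}$,
in which case we write $n=\omega$. There are countably many variables, and
countably many predicate letters of each arity $\geq0$. The language $\lang$
is given by
\[\phi::=P\bar x\mid\bot\mid\phi\to\phi\mid\forall x\phi\mid C\phi,\]
with the usual abbreviations. For $A\subseteq N$, the language $\lang_A$ also
has an operator $B_i$ for each $i\in A$. Formulas are in $\lang$ unless we say
otherwise.

Write $R[w]$ for the set of $R$-successors of $w$. A \emph{$\kd_n$ model} is a
tuple $M=(W,(R_i)_{i\in N},D,V)$ where:
\begin{itemize}
\item each $R_i$ is serial, transitive and Euclidean on $W\neq\emptyset$;
equivalently, $R_i[w]\neq\emptyset$, and $R_i[v]=R_i[w]$ whenever
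$v\in R_i[w]$;
\item each $D_w$ is a non-empty set, and $D_w\subseteq D_v$ whenever $wR_iv$;
\item $V(P,w)\subseteq D_w^k$ for each $k$-ary letter $P$.
\end{itemize}
This is the semantics of \emph{expanding domains}. The model has
\emph{constant domain} if all $D_w$ are equal. At $w$, quantifiers range over
$D_w$, and we use individuals as names of themselves. $B_i$ is the box of
$R_i$, and $C$ is the box of $R^+$, the transitive closure of $\bigcup_iR_i$.
A formula is valid in a class of models if its universal closure is true at
all their states.

A \emph{uni-modal} model $(W,R,D,V)$ has a single relation, which interprets
$C$ and along which domains expand. It is an \emph{S4 model} if $R$ is a
preorder.

\begin{definition}[Fan]
An \emph{$n$-fan} is a uni-modal model with a state $r$, the root, such that
no state sees $r$, $R$ is a preorder on $W\setminus\{r\}$, and
$R[r]=\bigcup_{i\in N}R[z_i]$ for some states $z_i\neq r$, not necessarily
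distinct.
\end{definition}

In a fan, for $\bar a$ in $D_r$,
\begin{equation}\label{eq:fan}
r\models C\phi(\bar a)\quad\Leftrightarrow\quad
z_i\models C\phi(\bar a)\text{ for all }i\in N.
\end{equation}
The next lemma is a compact form of the state-splitting construction of
\cite{agotnes}.

\begin{lemma}\label{lem:fan}
A set of sentences is satisfiable in a $\kd_n$ model iff it is true at the
root of an $n$-fan. The same holds with constant domains on both sides.
\end{lemma}
\begin{proof}
Let $s$ be a state of a $\kd_n$ model. Each state in $R^+[s]$ is reflexive for
some agent, so $R^+$ is a preorder there. Choose $z_i\in R_i[s]$. Since
$R_i[z_i]=R_i[s]$, we have $R^+[s]=\bigcup_iR^+[z_i]$. Adding a new copy of
$s$ below $R^+[s]$ gives the required fan.

Conversely, take a fan. The new states are $r$ and all triples $(i,u,v)$ with
$i\in N$, $u\neq r$ and $uRv$. Put $\pi(r)=r$ and $\pi(i,u,v)=u$, copy domains
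and valuations along $\pi$, and let
\begin{align*}
R_i[r]&=\{(i,z_i,z_i)\},\\
R_i[(i,u,v)]&=\{(i,v,v)\},\\
R_j[(i,u,v)]&=\{(i,u,v'):uRv'\}\quad\text{for }j\neq i.
\end{align*}
These relations are KD45, and $\pi$ maps each of their edges to an $R$-edge.
If $uRw$, then $(i,u,v)\,R_j\,(i,u,w)\,R_i\,(i,w,w)$ for any $j\neq i$; here
we need $n\geq2$. Hence $\pi$ maps $R^+[t]$ onto $R[\pi(t)]$ for every state
$t$, including $r$. So $\pi$ preserves truth (Fact \ref{fact:morph}).
\end{proof}

\section{Axiomatisation}\label{sec:ax}

The axioms are in Table \ref{tab:ax}. \ax{Cn} is the counting axiom of
\cite{agotnes}. The axiom \ax{Cc^\forall}, which implies \ax{Cc}, is the
quantified form of shift-reflexivity that appears in Shehtman's study of
logics around quantified K5 \cite{shehtman}. \ax{BF} is the Barcan formula.

The new axioms are the \emph{reflection} axioms \ax{Ref_n}, for finite $n$.
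They are built from the abbreviation
\[C^\psi\phi\;:=\;C(C\psi\vee C\phi).\]
At the root of a fan, this says that $C\phi$ holds at those $z_i$ where
$C\psi$ fails. If one of those $z_i$ speaks for them all, then $C^\psi$ gives
the root access to what is commonly believed at that one state. Any commonly
believed first-order property of common belief must then be \emph{true} of
$C^\psi$.

To make this precise, let $\chi$ be a sentence of classical first-order logic
with predicate letters among $X_1,\ldots,X_m$, $m\geq1$. For each $j$ let
$\phi_j(\bar x_j)$ be a formula with a distinguished list $\bar x_j$ of
distinct variables, as long as the arity of $X_j$ and not free in $\psi$. The
formulas may have other free variables. We write $\chi[C\bar\phi]$ and
$\chi[C^\psi\bar\phi]$ for the results of substituting $C\phi_j(\bar x_j)$ and
$C^\psi\phi_j(\bar x_j)$, respectively, for each $X_j$, renaming bound
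variables to avoid capture. Finally, $\mathit{Prime}_n(\psi,\bar\phi)$ is the
conjunction, over all $j_1,\ldots,j_n\in\{1,\ldots,m\}$, of
\[
\forall\bar y_1\ldots\bar y_n\Big(
C\Big(C\psi\vee\bigvee_{t=1}^nC\phi_{j_t}(\bar y_t)\Big)\to
\bigvee_{t=1}^nC^\psi\phi_{j_t}(\bar y_t)\Big),
\]
where the $\bar y_t$ are disjoint lists of fresh variables. There is one
reflection schema for each $\chi$.

\begin{table}[t]
\centering
\begin{tabular}{ll}\toprule
the axiom schemas of classical predicate logic & \ax{Pred}\\
$C(\phi\to\psi)\to(C\phi\to C\psi)$ & \ax{K}\\
$\neg C\bot$ & \ax{D}\\
$C\phi\to CC\phi$ & \ax{4}\\
$C\forall x(C\phi\to\phi)$ & \ax{Cc^\forall}\\\midrule
$C\bigwedge_{1\leq i<j\leq n+1}(C\phi_i\vee C\phi_j)\to
 \bigvee_{1\leq i\leq n+1}C\phi_i$ & \ax{Cn}\\
$\forall xC\phi\to C\forall x\phi$ & \ax{BF}\\
$(\neg C\psi\wedge\mathit{Prime}_n(\psi,\bar\phi)\wedge C\chi[C\bar\phi])
 \to\chi[C^\psi\bar\phi]$ & \ax{Ref_n}\\\midrule
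$\phi,\ \phi\to\psi\ /\ \psi$ & \ax{MP}\\
$\phi\ /\ \forall x\phi$ & \ax{Gen}\\
$\phi\ /\ C\phi$ & \ax{Nec}\\\bottomrule
\end{tabular}
\caption{Axioms and rules for quantified common belief.}\label{tab:ax}
\end{table}

The system $\sys_\omega$ consists of the first block of the table and the
rules. The other systems are, for finite $n$,
\begin{gather*}
\sys_n=\sys_\omega+\ax{Cn},\qquad \sys^c_\omega=\sys_\omega+\ax{BF},\\
\sys^c_n=\sys_n+\ax{BF}+\ax{Ref_n}.
\end{gather*}

\begin{lemma}\label{lem:sound}
For $2\leq n\leq\omega$, $\sys_n$ is sound for $\kd_n$ models, and $\sys_n^c$
is sound for those with constant domain.
\end{lemma}
\begin{proof}
The rules, \ax{Pred}, \ax{K}, \ax{D}, \ax{4} and \ax{BF} are standard, and
\ax{Cc^\forall} holds because accessible states are reflexive. By Lemma
\ref{lem:fan} it suffices to check the other two at the root of an $n$-fan,
for given values of the free variables. If $n+1$ formulas $C\phi_i$ fail at
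$r$, then by \eqref{eq:fan} two of them fail at the same $z_j$. This gives
\ax{Cn}.

For \ax{Ref_n}, assume the antecedent and a constant domain. The set
$J=\{i:z_i\not\models C\psi\}$ is non-empty by \eqref{eq:fan}. A disjunction
$\delta$ of formulas beginning with $C$ is preserved along $R$, so
\[r\models C(C\psi\vee\delta)\quad\Leftrightarrow\quad
z_i\models\delta\text{ for all }i\in J.\]
Let $F_i=\{(j,\bar a):z_i\models C\phi_j(\bar a)\}$ and
$F=\{(j,\bar a):r\models C^\psi\phi_j(\bar a)\}$. Then
$F=\bigcap_{i\in J}F_i$. Suppose that $F\neq F_i$ for every $i\in J$, and pick
$(j_i,\bar a_i)\in F_i\setminus F$. These pairs, repeated if necessary to get
$n$ of them, falsify $\mathit{Prime}_n(\psi,\bar\phi)$. So $F=F_i$ for some
$i$. Now $z_i\models\chi[C\bar\phi]$, and $r$ and $z_i$ have the same domain.
Hence $r\models\chi[C^\psi\bar\phi]$.
\end{proof}

\section{Completeness}\label{sec:compl}

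We extend a consistent set of sentences to a Henkin set $\Gamma$ over a
countably infinite set $I$ of constants (see the appendix), and look for a
fan. Until Section \ref{sec:omega}, $n$ is finite. The plan is as follows.
\begin{itemize}
\item Away from the root, the logic is quantified S4 (Lemma \ref{lem:box}). So
we only have to find the $n$ states $z_i$ (Lemma \ref{lem:glue}).
\item The counting axiom splits $C$, as seen from $\Gamma$, into $n$
\emph{definable} operators $C^{\psi_i}$ (Lemma \ref{lem:split}). They tell us
what should be commonly believed at each $z_i$.
\item With expanding domains that is enough, since $z_i$ can have new
individuals as witnesses.
\item With constant domains it cannot. Reflection ensures that $C^{\psi_i}$
obeys all first-order laws of an S4 necessity, and Craig interpolation then
lets us put the root and all the $z_i$ on one domain.
\end{itemize}

Let $\qs$ be the system with \ax{Pred}, \ax{K}, \ax{4}, $C\phi\to\phi$ and the
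three rules. The first lemma is in the spirit of the ``boxing'' of
\cite{shehtman}.

\begin{lemma}\label{lem:box}
If $\qs\vdash\phi$ then $\sys_\omega\vdash C\phi$. If
$\qs+\ax{BF}\vdash\phi$ then $\sys^c_\omega\vdash C\phi$.
\end{lemma}
\begin{proof}
By induction on derivations. For the axiom $C\phi\to\phi$ use \ax{Cc}, and for
the other axioms use \ax{Nec}. The step for \ax{MP} uses \ax{K}, and the step
for \ax{Nec} uses \ax{Nec}. For \ax{Gen}, from $C\phi$ we get
$C\forall xC\phi$ by the rules, and then $C\forall x\phi$ by \ax{Cc^\forall}.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $\Gamma$ be a Henkin set over $I$. For $i\in N$ let $z_i$ be a state of an
S4 model $M_i$ with $I\subseteq D_{z_i}$. Suppose that, for all
$\lang(I)$-sentences $\phi$, $C\phi\in\Gamma$ iff $M_i,z_i\models C\phi$ for
all $i$. Then $\Gamma$ is true at the root of an $n$-fan, which has constant
domain if all $M_i$ have constant domain $I$. This also holds for $n=\omega$.
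\end{lemma}
\begin{proof}
Add to the disjoint union of the $M_i$ a root that sees $\bigcup_iR[z_i]$, has
domain $I$, and satisfies exactly the atoms in $\Gamma$. By induction,
$r\models\phi$ iff $\phi\in\Gamma$. The case of $C$ is the hypothesis together
with \eqref{eq:fan}.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\Gamma$ be a Henkin set for $\sys_n$ or $\sys_n^c$. There are
$\lang(I)$-sentences $\psi_1,\ldots,\psi_n$ such that, for all
$\lang(I)$-sentences $\phi,\phi_1,\ldots,\phi_t$ with $t\geq1$:
\begin{enumerate}
\item $\neg C\psi_i\in\Gamma$ for each $i$;
\item $C\phi\in\Gamma$ iff $C^{\psi_i}\phi\in\Gamma$ for all $i$;
\item if $C(C\psi_i\vee C\phi_1\vee\cdots\vee C\phi_t)\in\Gamma$, then
$C^{\psi_i}\phi_j\in\Gamma$ for some $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a sequence $\psi_1,\ldots,\psi_l$ \emph{separated} if $\Gamma$ contains
all $\neg C\psi_i$, and all $C(C\psi_i\vee C\psi_j)$ with $i\neq j$. By \ax{D}
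the one-term sequence $\bot$ is separated. By \ax{Cn} no separated sequence
has more than $n$ terms. Take a longest one. We prove the three claims for it;
repeating a term then gives $n$ sentences.

Claim 1 holds by definition. In claim 2, left to right follows from \ax{4}. If
the converse failed for $\phi$, we could append $\phi$ to the sequence.

Claim 3 is trivial for $t=1$. For $t=2$, let $\psi'=C\psi_i\vee C\phi_1$ and
$\psi''=C\psi_i\vee C\phi_2$, and suppose that $C\psi',C\psi''\notin\Gamma$.
By \ax{4}, $\psi'\to C\psi'$ and $\psi''\to C\psi''$ are theorems. So
$C\psi_i$ provably implies both $C\psi'$ and $C\psi''$, and
$C\psi_i\vee C\phi_1\vee C\phi_2$ provably implies $C\psi'\vee C\psi''$.
Replacing $\psi_i$ by the two terms $\psi',\psi''$ therefore gives a longer
separated sequence, a contradiction. For $t>2$, let
$\delta=C\phi_2\vee\cdots\vee C\phi_t$. By \ax{4} and \ax{Cc},
$C(\delta\leftrightarrow C\delta)$ is a theorem. The case $t=2$, applied to
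$\phi_1$ and $\delta$, thus gives $C^{\psi_i}\phi_1\in\Gamma$ or
$C(C\psi_i\vee\delta)\in\Gamma$. Conclude by induction.
\end{proof}

By \emph{strongly complete} we mean that every consistent set of sentences is
satisfiable.

\begin{theorem}\label{thm:exp}
For finite $n\geq2$, $\sys_n$ is sound and strongly complete for $\kd_n$
models with expanding domains.
\end{theorem}
\begin{proof}
Take a Henkin set $\Gamma$ extending the given set, and the $\psi_i$ of Lemma
\ref{lem:split}. Let
\[\Sigma_i=\{\phi:C\phi\in\Gamma\}\cup
\{\neg C\phi:C^{\psi_i}\phi\notin\Gamma\}.\]
Suppose that $\Sigma_i$ is $\qs$-inconsistent. Then
$\qs\vdash\phi\to C\phi_1\vee\cdots\vee C\phi_t$, where $C\phi\in\Gamma$ and
no $C^{\psi_i}\phi_j$ is in $\Gamma$. By Lemma \ref{lem:box},
$C(C\psi_i\vee C\phi_1\vee\cdots\vee C\phi_t)\in\Gamma$. This contradicts
Lemma \ref{lem:split}.3, or Lemma \ref{lem:split}.1 if $t=0$.

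By Fact \ref{fact:can}.2, $\Sigma_i$ is true at a state $z_i$ of an S4 model
with $I\subseteq D_{z_i}$. If $C\phi\in\Gamma$, then $C\phi$ is in every
$\Sigma_i$ by \ax{4}. Otherwise $\neg C\phi$ is in some $\Sigma_i$ by Lemma
\ref{lem:split}.2. Apply Lemmas \ref{lem:glue} and \ref{lem:fan}.
\end{proof}

\subsection{Constant domains}

We first turn $\qs+\ax{BF}$ into a classical theory. For each
$\lang$-formula $\phi$ and each list $\bar x$ of distinct variables containing
its free variables, take a new relation symbol $[\phi,\bar x]$ of arity
$|\bar x|$. Let $\tau$ be the set of these symbols, and $\tau^C$ the subset
where $\phi$ begins with $C$. For a classical $\tau$-sentence $\alpha$, let
$\alpha^\circ$ be the result of substituting $\phi(\bar x)$ for each
$[\phi,\bar x]$. Put
\[T=\{\alpha:\qs+\ax{BF}\vdash\alpha^\circ\}.\]
$T$ is closed under classical consequence, since substitution instances of
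classical validities are provable.

\begin{lemma}\label{lem:T}
Let $\mathfrak B$ be a model of $T$ with countably infinite universe $I'$.
There is a state $z$ of an S4 model with constant domain $I'$ such that
$z\models\phi(\bar b)$ iff $\mathfrak B\models[\phi,\bar x](\bar b)$, for all
$\phi,\bar x,\bar b$.
\end{lemma}
\begin{proof}
$T$ contains the sentences saying that the brackets commute with substitution
of variables, with the connectives and with $\forall$. So the truth value of
$[\phi,\bar x](\bar b)$ depends only on the sentence $\phi(\bar b)$, and these
values obey the classical truth clauses over $I'$. Also, $T$ contains
$\forall\bar x\,[\phi,\bar x](\bar x)$ for every theorem $\phi$ of
$\qs+\ax{BF}$. The sentences that get the value true therefore form a Henkin
set for $\qs+\ax{BF}$ over $I'$. Apply Fact \ref{fact:can}.3.
\end{proof}

Fix a Henkin set $\Gamma$ for $\sys^c_n$, and the $\psi_i$ of Lemma
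\ref{lem:split}. Take $n$ disjoint copies $\tau_i$ of $\tau$, with
corresponding copies $\tau^C_i$ and $T_i$. Let $\mathfrak A$ be the classical
structure with universe $I$, for the predicate letters of $\lang$ and the
symbols in $\tau_1^C\cup\cdots\cup\tau_n^C$, given by
\[
\mathfrak A\models P\bar a\ \Leftrightarrow\ P\bar a\in\Gamma,\qquad
\mathfrak A\models[C\phi,\bar x]_i(\bar a)\ \Leftrightarrow\
C^{\psi_i}\phi(\bar a)\in\Gamma.
\]
Let $\mathrm{Th}(\mathfrak A)$ be the set of equality-free sentences of this
vocabulary that are true in $\mathfrak A$.

\begin{lemma}\label{lem:joint}
$\mathrm{Th}(\mathfrak A)\cup T_1\cup\cdots\cup T_n$ has a countably infinite
model.
\end{lemma}
\begin{proof}
We claim that $\mathfrak A$ satisfies every $\tau^C_i$-sentence $\chi\in T_i$.
Let the symbols of $\chi$ be among $[C\phi_j,\bar x_j]_i$, $1\leq j\leq m$.
Then $\qs+\ax{BF}\vdash\chi[C\bar\phi]$, so $C\chi[C\bar\phi]\in\Gamma$ by
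Lemma \ref{lem:box}. By Lemma \ref{lem:split}.1, $\neg C\psi_i\in\Gamma$. By
Lemma \ref{lem:split}.3 and the Henkin property,
$\mathit{Prime}_n(\psi_i,\bar\phi)\in\Gamma$. So
$\chi[C^{\psi_i}\bar\phi]\in\Gamma$ by \ax{Ref_n}. As $\Gamma$ is a Henkin
set, this means that $\mathfrak A\models\chi$.

Now add the $T_i$ one at a time. Suppose that
$\Theta=\mathrm{Th}(\mathfrak A)\cup\bigcup_{j<i}T_j$ is consistent and
$\Theta\cup T_i$ is not. The symbols shared by $\Theta$ and $T_i$ lie in
$\tau_i^C$. By compactness and Fact \ref{fact:craig}, there is a
$\tau^C_i$-sentence $\chi$ with $T_i\models\chi$ and $\Theta\models\neg\chi$.
Then $\chi\in T_i$, so $\chi\in\mathrm{Th}(\mathfrak A)\subseteq\Theta$ by the
claim, a contradiction. The union thus has a countable model. In the absence
of equality we can make it infinite by duplicating an element.
\end{proof}

\begin{theorem}\label{thm:const}
For finite $n\geq2$, $\sys^c_n$ is sound and strongly complete for $\kd_n$
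models with constant domain.
\end{theorem}
\begin{proof}
Let $\Gamma$ extend the given set, and let $\mathfrak B$, with universe $I'$,
be the model from Lemma \ref{lem:joint}. For an $\lang$-sentence $\phi$,
obtain $\phi^\flat$ by replacing each outermost subformula $C\theta$, with
free variables $\bar x$, by $\bigwedge_i[C\theta,\bar x]_i(\bar x)$. By Lemma
\ref{lem:split}.2 and the Henkin property, $\phi\in\Gamma$ iff
$\mathfrak A\models\phi^\flat$, and this holds iff
$\mathfrak B\models\phi^\flat$.

Lemma \ref{lem:T}, applied to each $T_i$, gives states $z_i$ of S4 models with
constant domain $I'$. Join them into a fan whose root has domain $I'$ and
interprets the predicate letters as $\mathfrak B$ does. By \eqref{eq:fan},
$r\models\phi$ iff $\mathfrak B\models\phi^\flat$. So the root satisfies the
given set, and Lemma \ref{lem:fan} applies.
\end{proof}

\subsection{Infinitely many agents}\label{sec:omega}

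With infinitely many agents, each failure of common belief can be assigned to
an agent of its own.

\begin{theorem}\label{thm:omega}
$\sys_\omega$ and $\sys^c_\omega$ are sound and strongly complete for
$\kd_\omega$ models with expanding and constant domains, respectively.
\end{theorem}
\begin{proof}
Given a Henkin set $\Gamma$, list the sentences $\phi_i$ ($i\in N$) with
$C\phi_i\notin\Gamma$; there are some, by \ax{D}. Let
$\Sigma_i=\{\phi:C\phi\in\Gamma\}\cup\{\neg\phi_i\}$. For $\sys_\omega$, this
set is $\qs$-consistent by Lemma \ref{lem:box}, and Fact \ref{fact:can}.2
provides a state $z_i$ satisfying it. For $\sys_\omega^c$, use the canonical
model of Fact \ref{fact:can}.3. By \ax{4} and \ax{Cc} the successors of
$\Gamma$ form a generated S4 submodel, with constant domain $I$, and one of
them, $z_i$, satisfies $\Sigma_i$. In both cases $z_i$ satisfies every
$C\phi\in\Gamma$ and falsifies $C\phi_i$. Apply Lemmas \ref{lem:glue} and
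\ref{lem:fan}.
\end{proof}

\section{No finite axiomatisation}\label{sec:nfa}

Of our four systems, only $\sys_n^c$ has infinitely many schemas. We now show
that this cannot be avoided, even with the help of individual belief operators
for all agents but one. In this section $n\geq2$ is finite, ``valid'' means
valid in $\kd_n$ models with constant domain, and $A$ is a proper subset of
$N$. We may assume that $n\notin A$.

As usual \cite{gss}, a schema is the set of \emph{substitution instances} of a
formula. An instance is obtained by replacing each predicate letter $P$ by a
formula $\phi_P(\bar x)$, renaming bound variables to avoid capture. The
formula $\phi_P$ may have free variables besides $\bar x$, called
\emph{parameters}. The \emph{width} of a formula is the largest number of free
variables in a subformula beginning with $C$, or $0$ if there is none.
Instances of a formula of small width can have any width.

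Fix $k\geq0$ and put $m=k+1$. Take $m$-ary letters $P,Q$ and nullary letters
$q_1,\ldots,q_n$, and define
\begin{align*}
\gamma&=\exists x_1\ldots x_m(CP\bar x\wedge\neg CQ\bar x),\\
\lambda&=\bigwedge_{i<j}\neg(\hc q_i\wedge\hc q_j)\wedge(\hc q_n\to\gamma)
 \wedge(\neg\hc q_n\to\forall\bar x\,CP\bar x),\\
\rho_m&=\Big(\bigwedge_{i}\hc q_i\wedge C\lambda\Big)\to\gamma.
\end{align*}

\begin{lemma}\label{lem:rho}
$\rho_m$ is valid.
\end{lemma}
\begin{proof}
Assume the antecedent at the root of an $n$-fan with constant domain. Each of
the $n$ formulas $\hc q_i$ holds at one of $z_1,\ldots,z_n$, and no two hold
at the same one. So $z_j\models\hc q_n$ for exactly one $j$. Take $\bar a$
with $z_j\models CP\bar a\wedge\neg CQ\bar a$. All other $z_i$ satisfy
$CP\bar a$, so $r\models CP\bar a\wedge\neg CQ\bar a$ by \eqref{eq:fan}.
\end{proof}

We build a model in which $\gamma$ holds in all $q_n$-states, but no one tuple
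is a witness at the root. Axioms of width $k$ will not notice, because a
witness can always be kept away from the individuals they mention.

A \emph{colouring} $c$ gives each $m$-element subset of $\nat$ a value in
$\{0,1,2\}$. Colourings are ordered pointwise. Call $c$ \emph{rich} if, for
each finite $F\subseteq\nat$ and each $\varepsilon\in\{0,2\}$, there is an
$a\notin F$ with $c(S\cup\{a\})=\varepsilon$ for all $k$-element
$S\subseteq F$. Let $U^*$ be the set of rich colourings that take the value
$1$ somewhere. Let $c_0(S)$ be $0$ if $\max S$ is even and $2$ otherwise, and
put
\[U=\{c\in U^*:c\geq c_0\}.\]
If $\max S$ is even, let $c_S$ be $c_0$ with the value at $S$ changed to $1$.
Then $c_S\in U$, since large even and odd numbers witness richness.

\begin{definition}[Test model]
The model $M_0$ has constant domain $\nat$. Its states are $r$,
$e_1,\ldots,e_{n-1}$ and the members of $U$.
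\begin{itemize}
\item $C$ is interpreted by $R$, where $r$ sees all other states, $e_i$ sees
only itself, and $c\in U$ sees the $d\in U$ with $c\leq d$.
\item For $i<n$, $B_i$ is interpreted by the function that sends $r$ to $e_i$
and every other state to itself.
\item $q_i$ is true exactly at $e_i$ for $i<n$, and $q_n$ exactly on $U$.
\item At $c\in U$, $P\bar a$ holds iff $a_1,\ldots,a_m$ are distinct and
$c(\{a_1,\ldots,a_m\})\geq1$, and $Q\bar a$ holds iff they are distinct and
this value is $2$. At each $e_i$, $P$ and $Q$ hold of all tuples. All
remaining atoms are false.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:false}
$M_0,r\not\models\rho_m$.
\end{lemma}
\begin{proof}
Each $c\in U$ satisfies $\gamma$, with a set of colour $1$ as witness. The
rest of the antecedent is immediate. Suppose that $r\models CP\bar a$. Then
$\bar a$ lists an $m$-element set $S'$. Choose $S\neq S'$ with $\max S$ even.
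Then $c_0(S')=c_S(S')\geq1$, so $c_0(S')=2$. Hence all members of $U$ satisfy
$Q\bar a$, and $r\models CQ\bar a$. So $\gamma$ fails at $r$.
\end{proof}

The next lemma says that, within $U$, what is commonly believed about some
individuals depends only on the colours among them. The back-and-forth
argument is the one used for bijective homomorphisms between countable graphs
in \cite{ceg}.

\begin{lemma}\label{lem:local}
Let $c,d\in U$, and let $F\subseteq\nat$ be finite with $c(S)\leq d(S)$ for
all $m$-element $S\subseteq F$. For any $\phi\in\lang_A$ and $\bar a$ in $F$,
if $M_0,c\models C\phi(\bar a)$ then $M_0,d\models\phi(\bar a)$.
\end{lemma}
\begin{proof}
The clauses for $U$ define a model on all of $U^*$. As $U$ is a generated
submodel of both this model and $M_0$, we may work in $U^*$. For a permutation
$f$ of $\nat$, let $d^f(S)=d(f[S])$. The map $d\mapsto d^f$ is an order
automorphism of $U^*$, and by induction on $\theta$,
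\[d^f\models\theta(\bar b)\quad\Leftrightarrow\quad d\models\theta(f\bar b).\]
It therefore suffices to find $f$ that fixes $F$ pointwise and has
$c\leq d^f$.

We build $f$ from finite partial injections $g$ such that $c(S)\leq d(g[S])$
for all $m$-element subsets $S$ of the domain of $g$. Start with the identity
on $F$. To add $a$ to the domain, use richness of $d$ to find an image $b$
outside the range with $d(S\cup\{b\})=2$ for all $k$-element subsets $S$ of
the range. To add $b$ to the range, use richness of $c$ to find a preimage $a$
outside the domain with $c(S\cup\{a\})=0$ for all $k$-element subsets $S$ of
the domain. Both steps preserve the inequalities. Alternating them, always for
the least missing number, gives $f$.
\end{proof}

\begin{lemma}\label{lem:true}
If $\theta\in\lang_A$ is valid and has width at most $k$, then all its
substitution instances are true at all states of $M_0$, under all assignments.
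\end{lemma}
\begin{proof}
Fix an instance and an assignment. Replace the parameters by their values,
which form a finite set $F_0$. For a subformula $\beta$ of $\theta$, let
$\beta'$ be the result of the substitution. Obtain $M_1$ from $M_0$ by
reinterpreting each predicate letter of $\theta$, at each state, as the
extension in $M_0$ of the formula substituted for it. Then
\begin{equation}\label{eq:subst}
M_1,w\models\beta(\bar b)\quad\Leftrightarrow\quad
M_0,w\models\beta'(\bar b).
\end{equation}
We must show that $\theta$ is true everywhere in $M_1$.

Choose an $m$-element set $S$ disjoint from $F_0$, with $\max S$ even. Obtain
$M_2$ from $M_1$ by cutting $R[r]$ down to
$\{e_1,\ldots,e_{n-1}\}\cup R[c_S]$. This is an $n$-fan, with $z_i=e_i$ for
$i<n$ and $z_n=c_S$. Apply the construction of Lemma \ref{lem:fan} to it, and
keep only $r$, the states $(i,e_i,e_i)$ for $i<n$, and all states $(n,u,v)$.
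These form a generated submodel, hence a $\kd_n$ model. The map $\pi$ sends it
onto $M_2$ and is a bounded morphism for $C$. It is also one for each $B_j$
with $j<n$, because $R_j$ takes $r$ to $(j,e_j,e_j)$ and does not change the
middle coordinate of any triple we kept. Since $\theta$ is valid, it is true
everywhere in $M_2$.

It remains to show that $M_1$ and $M_2$ agree on all subformulas of $\theta$.
They agree away from $r$, and at $r$ on atoms and on formulas beginning with
$B_j$. So we only have to compare subformulas $C\beta(\bar b)$ at $r$, where
$\bar b$ has at most $k$ entries. Truth in $M_1$ clearly implies truth in
$M_2$. Conversely, let $M_2,r\models C\beta(\bar b)$. Then $\beta(\bar b)$
holds at each $e_i$, and $M_0,c_S\models C\beta'(\bar b)$ by \eqref{eq:subst}.
Let $F$ consist of $F_0$ and the entries of $\bar b$. As $S$ has $k+1$
elements, none of them in $F_0$, we have $S\not\subseteq F$. So $c_S$ agrees
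with $c_0$ on the subsets of $F$, and there it lies below every $d\in U$. By
Lemma \ref{lem:local}, $M_0,d\models\beta'(\bar b)$ for all $d\in U$. By
\eqref{eq:subst} again, $M_1,r\models C\beta(\bar b)$.
\end{proof}

\begin{theorem}\label{thm:nfa}
Let $n\geq2$ be finite, $A\subsetneq N$ and $k\geq0$. The sentence
$\rho_{k+1}$ is valid in $\kd_n$ models with constant domain. It cannot be
derived, by \ax{MP}, \ax{Gen} and necessitation, from \ax{BF} and the
substitution instances of the $\lang_A$-formulas of width at most $k$ that are
valid in these models. In particular, the logic of these models in $\lang_A$
is not axiomatisable by finitely many schemas with these rules.
\end{theorem}
\begin{proof}
The formulas true everywhere in $M_0$ under all assignments are closed under
the rules. They include \ax{BF}, since the domain is constant, and all the
instances in question, by Lemma \ref{lem:true}. By Lemmas \ref{lem:rho} and
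\ref{lem:false} they omit the valid sentence $\rho_{k+1}$. Finally, any finite
set of formulas has bounded width.
\end{proof}

Taking $A=\emptyset$ gives the result for $\lang$. The case $k=0$ shows that
$\sys_n+\ax{BF}$ already misses the one-variable sentence $\rho_1$. Indeed,
\ax{Cc^\forall} follows from \ax{Cc} and \ax{BF}, and the schemas other than
\ax{Cc^\forall} and \ax{BF} come from formulas of width $0$.

\section{Finite groups of any size}\label{sec:fin}

Since $\lang$ does not name the agents, we can ask which formulas are valid
for all finite groups at once. Quantifiers can transfer the finiteness of the
group to a set of individuals, and this destroys axiomatisability.

Write arithmetic relationally, with a binary letter $\approx$ in place of
equality. Let $\mathit{RA}$ be a sentence without modalities saying that
$\approx$ is a congruence whose quotient is a model of Robinson arithmetic.

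\begin{theorem}\label{thm:fin}
For both expanding and constant domains, the set of $\lang$-formulas that are
valid in $\kd_n$ models for all finite $n\geq2$ is $\Pi^0_2$-complete.
\end{theorem}
\begin{proof}
By Theorems \ref{thm:exp} and \ref{thm:const}, a formula is in the set iff for
every $n$ it has a proof in $\sys_n$, respectively $\sys^c_n$. The systems are
given effectively in $n$, so this is a $\Pi^0_2$ condition.

Let $Y_e$ be the $e$th recursively enumerable set, and $\sigma_e(x)$ a
$\Sigma_1$ formula defining it, computed from $e$. Let $\theta_e$ be
\[
\mathit{RA}\wedge\forall x(\sigma_e(x)\to\hc Px)\wedge
\forall x\forall y\big(\hc(\hc Px\wedge\hc Py)\to x\approx y\big).
\]
Suppose that $\theta_e$ holds at the root of an $n$-fan. Every $a$ satisfying
$\sigma_e$ there has $z_i\models\hc Pa$ for some $i$, and two such individuals
with the same $i$ are $\approx$-equivalent. By Fact \ref{fact:arith}, the
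members of $Y_e$ give pairwise inequivalent such individuals. So
$|Y_e|\leq n$.

Conversely, let $|Y_e|\leq n$. Take the fan with constant domain $\nat$, the
standard model of arithmetic at the root, and distinct states $z_1,\ldots,z_n$
that see only themselves. Let $P$ hold of at most one number at each $z_i$,
and of each member of $Y_e$ at some $z_i$. Then $\theta_e$ holds at the root.

Thus, for either kind of domain, $\neg\theta_e$ is valid for all finite $n$
iff $Y_e$ is infinite. This is a $\Pi^0_2$-complete condition on $e$.
\end{proof}

\section{Individual belief}\label{sec:ind}

We return to a fixed finite $n\geq2$. How many operators $B_i$ can be added
before Wolter's theorem takes effect? A single unnamed agent can supply so
many shortcuts that common belief reduces to five levels of mutual belief.
Call a $\kd_n$ model \emph{shallow} if, whenever $sR^+t$, there is a path from
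$s$ to $t$ of length between $1$ and $5$.

\begin{lemma}\label{lem:shallow}
Let $h\in N$. For every $\kd_n$ model $M$ there is a shallow $\kd_n$ model
$M'$ and a map from $M'$ onto $M$ that is a bounded morphism for $C$ and for
all $B_i$ with $i\neq h$.
\end{lemma}
\begin{proof}
Let $G$ be the set of states that are reflexive for some agent other than $h$.
The states of $M'$ are those of $M$ together with new states $(u,v)$ for
$u\in G$ and $uR^+v$. Put $\pi(u)=u$ and $\pi(u,v)=u$, and copy domains and
valuations along $\pi$. For $i\neq h$, let $sR_i't$ iff $\pi(s)R_i\pi(t)$. Let
$R_h'[u]=R_h[u]$ for old states $u$, and
\[
R'_h[(u,v)]=\begin{cases}\{(v,v)\}&\text{if }v\in G,\\
R_h[v]&\text{otherwise.}\end{cases}
\]
These relations are KD45. Every edge of $M$ is an edge of $M'$, and $\pi$ maps
every edge of $M'$ into $R^+$. It remains to show that if $u=\pi(s)$ and
$uR^+v$, then $s$ reaches every preimage of $v$ by a non-empty path of at most
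five steps.

It is enough to reach \emph{some} preimage in at most four steps. For if
$v\in G$, all its preimages see each other, and otherwise it has only one.

If $u\in G$, two steps suffice. First, $s$ sees $(u,v)$. If $v\in G$, then
$(u,v)$ sees $(v,v)$. If $v\notin G$, then $v$, being accessible, is reflexive
for some agent, which must be $h$. So $(u,v)$ sees $v$.

If $u\notin G$, then $s=u$. Take a shortest non-empty path from $u$ to $v$ in
$M$. If it has at most two steps, follow it. Otherwise, by transitivity of
$R_h$, one of its first two steps belongs to another agent, and so ends in a
state $u'\in G$ with $u'R^+v$. Two more steps from $u'$ suffice.
\end{proof}

The negative half of the following theorem is essentially Wolter's
\cite{wolter}. We include a short proof that fits our language and covers both
kinds of domain.

\begin{theorem}\label{thm:ind}
Let $n\geq2$ be finite and $A\subseteq N$. For both expanding and constant
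domains, the set of $\lang_A$-formulas valid in $\kd_n$ models is recursively
enumerable iff $A\neq N$.
\end{theorem}
\begin{proof}
Let $h\notin A$. By Lemma \ref{lem:shallow}, an $\lang_A$-formula is valid iff
it is valid in shallow models. Shallowness is first-order: it says that the
endpoints of each path of length six are joined by a shorter non-empty path.
In shallow models $R^+$ is first-order definable. The standard translation,
with one sort for states and one for individuals, therefore reduces validity
to classical consequence from a single sentence.

Now let $A=N$, and write $E\phi$ for $\bigwedge_iB_i\phi$. Let $\eta$ be the
conjunction of $\mathit{RA}$ and
\begin{gather*}
\forall x(\mathit{Zero}(x)\to Hx),\qquad\forall x\,\hc\neg Hx,\qquad
\forall x\forall y\big(x\leq y\to C(Hx\to Hy)\big),\\
\forall x\forall y\big(\mathit{Suc}(x,y)\to
(Hx\to EHy)\wedge C(Hx\to EHy)\big).
\end{gather*}
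Suppose that $\eta$ holds at $s$. By induction on $l$, if $a\in D_s$
represents the number $l$ at $s$, then $Ha$ holds at the end of every path of
length $l$ from $s$. A non-standard $b\in D_s$ lies above all such $a$, so it
would satisfy $CHb$, contrary to $\eta$. Thus the model of arithmetic at $s$
is standard.

Moreover, $\eta$ is satisfiable. Take $\nat$ as both the set of states and the
domain, with standard arithmetic. Let $R_1$ and $R_2$ be the equivalence
relations generated by the pairs $(2t,2t+1)$ and $(2t+1,2t+2)$, respectively,
and give any other agent the identity. Let $Ha$ hold at $w$ iff $a\geq w$.
Then $\eta$ holds at $0$. So an arithmetical sentence $\alpha$ is true iff
$\eta\to\alpha$ is valid, and validity is not recursively enumerable.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a fixed finite group of at least two KD45 agents, quantified common belief
fails to be recursively axiomatisable only when the language has an operator
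for every agent. With $C$ alone, the propositional characterisation of
\cite{agotnes} carries over to expanding domains almost unchanged. With
constant domains, the number of agents also governs when a quantifier can be
moved out of the scope of common belief, and there are new laws at every
width. These logics are compact, by strong completeness, but their
intersection over all finite group sizes is not recursively enumerable.

We have not considered equality or function symbols. When some but not all
agents are named, Theorem \ref{thm:ind} gives recursive enumerability but no
explicit axioms. Theorem \ref{thm:nfa} rules out a finite system for constant
domains in that case; we leave open whether there is one for expanding
domains.

\section*{Appendix}

A map $\pi$ between the states of two models is a \emph{bounded morphism} for
a modality if $s$ and $\pi(s)$ always have the same domain and valuation, and
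$\pi$ maps the successors of $s$ for that modality onto those of $\pi(s)$. An
induction on formulas gives the following.

\begin{fact}\label{fact:morph}
If $\pi$ is a bounded morphism for all modalities in $\phi$, then
$s\models\phi(\bar a)$ iff $\pi(s)\models\phi(\bar a)$.
\end{fact}

Let $\Lambda$ be any of the systems in this paper, $I$ a countably infinite
set of constants, and $\lang(I)$ the language with these constants. A
\emph{Henkin set for $\Lambda$ over $I$} is a maximal $\Lambda$-consistent set
of $\lang(I)$-sentences that contains $\forall x\phi(x)$ whenever it contains
$\phi(a)$ for all $a\in I$. In the models below, constants denote themselves.

\begin{fact}[{\cite[Chapters 14 and 15]{hc}}]\label{fact:can}~
\begin{enumerate}
\item Every $\Lambda$-consistent set of $\lang$-sentences extends to a Henkin
set for $\Lambda$ over $I$.
\item Every $\qs$-consistent set of $\lang(I)$-sentences is true at a state
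$z$ of an S4 model with $I\subseteq D_z$.
\item Let $\Lambda$ contain \ax{BF}. The Henkin sets for $\Lambda$ over $I$,
with $\Gamma R\Delta$ iff $\{\phi:C\phi\in\Gamma\}\subseteq\Delta$, form a
uni-modal model with constant domain $I$ in which each state satisfies exactly
its members. For $\qs+\ax{BF}$ this is an S4 model.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{craig}]\label{fact:craig}
In classical relational logic with $\bot$ and without equality, if
$\alpha\models\beta$ for sentences $\alpha,\beta$, then there is a sentence
$\chi$ with $\alpha\models\chi$ and $\chi\models\beta$ whose relation symbols
occur in both $\alpha$ and $\beta$.
\end{fact}

\begin{fact}[\cite{bbj,soare}]\label{fact:arith}
Every model of Robinson arithmetic satisfies all true $\Sigma_1$ sentences,
and in it the numerals denote distinct elements that lie below all other
elements. True arithmetic is not recursively enumerable. The set of indices of
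infinite recursively enumerable sets is $\Pi^0_2$-complete.
\end{fact}

\end{document}
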